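# Learning All the Weights of a Nearest Neighbor Classifier

Claude

*Autonomous unpublished manuscript*

**Abstract.** A weighted nearest neighbor classifier has one parameter for each neighbor rank. With $n$ training and $n$ validation points, the classical bound on the regret of fitting $k$ weights is about $\sqrt{k/n}$, which is vacuous when every training point may vote. We show that the distribution-free minimax regret against the best fixed nonincreasing weights is $k^{1/4}/\sqrt n$, up to logarithmic factors. The same holds for signed weights with a bounded number of monotone pieces. In particular, all $n$ weights can be learned in any separable metric space, at the optimal rate $n^{-1/4}$ up to logarithms. Minimizing the validation error or the leave-one-out error does not achieve this: both can have regret of order $\sqrt{k/n}$.

## 1. Introduction

A weighted nearest neighbor classifier sorts the training points by their distance to the query and takes a vote in which the $j$th point has weight $w_j$. Stone [1] gave conditions on the weights that ensure universal consistency. The family contains the ordinary $k$-nearest neighbor ($k$-NN) rule and the bagged nearest neighbor rule [2]. Samworth [3] showed that decreasing weights improve on equal weights, and that negative weights improve the convergence rate for very smooth distributions.

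The weights can be derived from a model or fitted to the data. The model-based approach minimizes an asymptotic expansion of the risk [3] or a bias-variance bound [4], and its guarantees need smoothness assumptions. The data-based approach minimizes an estimate of the error. It has mostly been studied for the single parameter $k$. Choosing $k$ on a validation sample of size $m$ has regret $O(\sqrt{\log n/m})$ [5, Ch. 26]. Leave-one-out selection of $k$ in regression is analyzed in [6, 7], and cross-validation estimates of the $k$-NN classification error are analyzed in [8].

The closest result for a whole weight vector is the data-splitting bound of Devroye, Györfi and Lugosi [5, Ch. 26]. A rule with $k$ weights is a linear classifier in the $k$ ordered labels, so Vapnik–Chervonenkis (VC) theory bounds the regret of validation error minimization by $O(\sqrt{k\log m/m})$. This requires $k$ to be restricted in advance. To our knowledge it has remained open whether the dependence on $k$ can be improved, and whether any method has uniformly vanishing regret when all $n$ weights are fitted.

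In this paper we answer both questions for nonincreasing weights and for signed, piecewise monotone weights. We first show that the order $\sqrt{k/n}$ cannot be improved for validation error minimization, and that leave-one-out does no better. We then show that averaging the weights over $O(s\sqrt k)$ prescribed blocks changes a prediction with probability at most about $1/s$, whatever the distribution. This leads to a multiresolution selector with regret about $k^{1/4}/\sqrt m$. Finally we prove a matching lower bound for arbitrary learning algorithms. The block averaging theorem is the main new tool. The selector combines it with known ideas: data-dependent complexity penalties [9], chaining with empirical variances [10], and offset symmetrization [11].

## 2. Main Results

In this section we define the regret and state the results. The proofs are in Section 4.

Let $(X,Y)$ take values in $\mathcal X\times\{-1,1\}$. We observe a training sample of size $n$ and a validation sample of size $m$, all i.i.d. copies of $(X,Y)$. Let $Y_{(j)}(x)$ be the label of the $j$th nearest training point to $x$, with distance ties broken by index. For $k\le n$ and $w\in\mathbb R^k$, put

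$$g_w(x)=\operatorname{sgn}\Big(\sum_{j=1}^k w_jY_{(j)}(x)\Big),\qquad \operatorname{sgn}(0)=1 .$$

Write $L(g)$ for the error probability of $g$ given the data, and $R(w)=\mathbb E L(g_w)$. The *regret* of a data-dependent classifier $\hat g$ against a class $\mathcal W$ is

$$\operatorname{Reg}(\hat g,\mathcal W)=\mathbb E L(\hat g)-\inf_{w\in\mathcal W}R(w).$$

As in [3], the benchmark is the best deterministic weight vector for the given distribution and training size.

We use two classes of weights.

- $\mathcal W_k^{\downarrow}$ consists of the vectors with $w_1\ge\dots\ge w_k\ge0$.
- $\mathcal W_{k,r}$, for $1\le r\le k$, consists of the vectors for which $\{1,\dots,k\}$ splits into at most $r$ intervals, called *pieces*, on each of which $w$ is monotone and either nonnegative or nonpositive.

Thus $\mathcal W_k^\downarrow\subset\mathcal W_{k,1}$, and $\mathcal W_{k,r}$ contains every signed combination of $r$ ordinary nearest neighbor votes with at most $k$ neighbors.

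**Assumptions:** $\mathcal X$ is a separable metric space. The distribution of $(X,Y)$ is arbitrary. The symbols $c$, $C$ and $k_0$ denote positive absolute constants.

### 2.1 Empirical Error Selectors

**Definition.** A *hold-out selector* is any measurable choice of $\hat w\in\mathcal W_k^\downarrow$ that minimizes the number of errors of $g_w$ on the validation sample. A *leave-one-out selector* instead minimizes the number of training points misclassified by the rule built from the other $n-1$ training points.

**Theorem 2.1.** *Let $k_0\le k\le n-1$ and $m=n$. There is a distribution on a finite subset of a Euclidean space for which every hold-out selector and every leave-one-out selector satisfies*

$$\operatorname{Reg}(g_{\hat w},\mathcal W_k^\downarrow)\ge c\sqrt{k/n}.$$

For $k=n-1$, the worst-case regret of these selectors therefore does not tend to zero.

### 2.2 Multiresolution Selector

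Let $\mathcal W$ be $\mathcal W_{k,r}$, or $\mathcal W_k^\downarrow$ with $r=1$. For each $w\in\mathcal W$ fix a split into at most $r$ pieces.

**Definition.** Let $s\ge1$. Cut an interval of $u$ consecutive ranks after its elements number $\lfloor j^2/s^2\rfloor$ and $u-\lfloor j^2/s^2\rfloor$, for all integers $1\le j\le s\sqrt u$. This gives at most $3s\sqrt u$ *cells at resolution $s$*. For an integer $t\ge0$, let $w^{(t)}$ be obtained by cutting each piece of $w$ at resolution $2^t$ and replacing $w$ by its mean on each cell.

Averaging preserves sign and monotonicity on each piece, so $w^{(t)}\in\mathcal W$.

**Theorem 2.2.** *For every $x\in\mathcal X$, $w\in\mathcal W$ and $t\ge0$,*

$$\Pr\big(g_w(x)\ne g_{w^{(t)}}(x)\big)\le 144\,r\,2^{-t}\log^{3/2}(3k).$$

So, on average over the training sample, the predictions of any fixed weight vector are stable under block averaging. The following selector penalizes weights that are unstable on the observed data.

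> **Algorithm 1: Multiresolution selector**
>
> **Input:** training sample, validation sample, class $\mathcal W$.
>
> 1. Let $J$ be the least nonnegative integer with $4^J\ge m\sqrt{r/k}$.
> 2. Let $\hat L(w)$ be the validation error rate of $g_w$. Let $\hat d_t(w)$ be the fraction of validation points at which $g_{w^{(t)}}\ne g_{w^{(t-1)}}$.
> 3. Choose $\hat w\in\mathcal W$ minimizing
> $$\Phi(w)=\hat L(w^{(J)})+\sum_{t=1}^J2^{t-J}\hat d_t(w).$$
>
> **Output:** $\hat g=g_{\hat w^{(J)}}$.

The criterion takes finitely many values. It depends on the data only through the finite array of validation labels and their ordered neighbor labels. Hence a measurable minimizer exists.

**Theorem 2.3.** *For all $1\le r\le k\le n$ and $m\ge1$, the multiresolution selector satisfies*

$$\operatorname{Reg}(\hat g,\mathcal W)\le C\,\frac{r^{3/4}k^{1/4}}{\sqrt m}\,\log^{5/2}(3km).$$

**Theorem 2.4.** *Let $k_0\le k\le n$ and $m\le n^2$. There is a finite subset $\mathcal X$ of a Euclidean space such that, for every learning algorithm $\hat g$ with access to all $n+m$ labeled points, some distribution on $\mathcal X\times\{-1,1\}$ gives*

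$$\operatorname{Reg}(\hat g,\mathcal W_k^\downarrow)\ge c\,\frac{k^{1/4}}{\sqrt{n+m}}.$$

*For $k=n$, the same bound holds against $\mathcal W_{n,2}$ with $\mathcal X\subset\mathbb R^2$.*

**Remark 1.** For fixed $r$ and $n\le m\le n^2$, the two bounds match up to the logarithmic factor. For $k=m=n$ the minimax regret lies between $cn^{-1/4}$ and $Cr^{3/4}n^{-1/4}\log^{5/2}n$. With these parameters, Algorithm 1 is universally consistent in $\mathbb R^d$, because $\mathcal W$ contains the universally consistent $k$-NN rules [1, 5].

**Remark 2.** The VC bound in [5] also controls the regret against the best weights for the realized training sample. Theorem 2.3 concerns the best deterministic weights. Theorem 2.1 uses this same benchmark, so the improvement cannot be obtained by a better analysis of the classical selector.

## 3. Conclusion

We determined, up to logarithmic factors, the distribution-free minimax regret of learning nonincreasing or piecewise monotone nearest neighbor weights from equal training and validation samples. Such a vector of $k$ weights costs about as much to learn as $\sqrt k$ free parameters, although direct error minimization pays for all $k$.

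Our bounds do not match when $m=o(n)$, and we have not determined the optimal dependence on $r$. The lower bound for nonincreasing weights uses a dimension that grows with $n$. We make no claim that Algorithm 1 can be implemented efficiently.

## 4. Proofs

For a label sequence $y$ with partial sums $S_j=y_1+\dots+y_j$, summation by parts gives

$$\sum_{j=1}^kw_jy_j=\sum_{j=1}^k(w_j-w_{j+1})S_j,\qquad w_{k+1}=0. \tag{1}$$

So the votes with weights in $\mathcal W_k^\downarrow$ are exactly the nonnegative combinations of $S_1,\dots,S_k$.

Both lower bounds use a finite space made of *anchors* and *probes*. There are $D$ types of probes, with $n^4$ probes of each type, and all probes have the same mass. Each type is assigned an ordering of the anchors.

Distinct anchors are at distance $1$ and distinct probes are at distance $1+\kappa$. The distances from a probe to the anchors lie in $(1,1+\kappa)$ and realize the ordering of its type. For small $\kappa$ this is a small perturbation of a regular simplex, so it embeds isometrically in a Euclidean space.

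Call a probe *fresh* if it is not in the training sample. Its neighbor list consists of the training points at anchors, in the order of its type, followed by the training probes in index order. The probes that are not fresh have total mass at most $n^{-3}$.

### Proof of Theorem 2.1

Let $D=\lfloor c_0k\rfloor$ and $\varepsilon=c_1\sqrt{D/n}$. We choose first $c_1\le1/2$ small, then $c_0$ small, and then $k_0$ large. The anchors are:

- $z_+$, with label $+1$ and mass $\sqrt D/n$;
- $z_-$, with label $-1$ and mass $3\sqrt D/n$;
- for each $j\le D$, a block $\{p_j,q_j\}$ with labels $+1$ and $-1$ respectively, each of mass $1/n$.

The anchors have total mass at most $3D/n\le 1/2$. The probes carry the remaining mass and have $\mathbb E[Y\mid X]=\varepsilon$. Every type sees $z_+$, then $z_-$, then blocks $1,\dots,D$. In block $j$, type $j$ sees $q_j$ first and all other types see $p_j$ first.

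Call type $j$ *live* if both $p_j$ and $q_j$ occur in the training sample. These events are negatively correlated, and their probability tends to $(1-e^{-1})^2>1/3$. By Chebyshev's inequality, with probability at least $1/2$ all of the following hold:

- each of the two samples has at most $3D$ points at anchors;
- $z_+$ occurs in the training sample, and $z_-$ occurs there more often;
- at least $D/3$ types are live.

Condition on which sample points fall at which anchors, and assume these properties.

*Any set of live types can be labeled negative.* Consider the lists of fresh probes. The partial sum at the last copy of $z_+$ is positive, the partial sum at the last copy of $z_-$ is negative, and neither depends on the type. The partial sum at the first rank of a live block $j$ equals a constant minus $2\cdot\mathbf 1\{\text{type}=j\}$. By (1), for every set $B$ of live types there is $w_B\in\mathcal W_k^\downarrow$ whose vote at fresh probes is $1-2\cdot\mathbf 1\{\text{type}\in B\}$. It is supported on the ranks occupied by anchors.

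*Every minimizer labels many types negative.* The *evaluation sample* is the validation sample for hold-out and the training sample for leave-one-out. Let $H_i$ be the sum of the labels of its type $i$ probes, and let $N$ be its number of negatively labeled probes. Let $B(w)$ be the set of types at whose fresh probes $g_w=-1$.

Suppose that all sampled probes are distinct, which fails with probability at most $2/n^2$. Then the error count of any $w\in\mathcal W_k^\downarrow$ is at least

$$N+\sum_{i\in B(w)}H_i .$$

For hold-out this is immediate. For leave-one-out, the list of a training probe with label $y$ is the list of a fresh probe of the same type with one entry $y$ removed. This removal cannot increase $yS_j$ for any $j\le n-1$. By (1), it cannot turn an error into a correct prediction.

For $w_B$, both error counts are at most $N+\sum_{i\in B}H_i+3D$. Take $B=\{i\text{ live}:H_i<0\}$. Minimality of $\hat w$ and the Cauchy–Schwarz inequality give

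$$\sum_{i\text{ live}}(H_i)_--3D\le |B(\hat w)|^{1/2}\Big(\sum_iH_i^2\Big)^{1/2}, \tag{2}$$

where $a_-=\max(-a,0)$.

Under our conditioning, the evaluation sample has between $n/2$ and $n$ i.i.d. probes. So $H_i$ has mean in $[0,c_1\sqrt{n/D}]$, variance in $[n/(4D),n/D]$, and fourth central moment at most $C(n/D)^2$. Apply $\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}/(\mathbb EZ^4)^{1/2}$ to $Z=H_i-\mathbb EH_i$. For small $c_1$ we obtain

$$\mathbb E(H_i)_-\ge c_1\sqrt{n/D},\qquad \mathbb EH_i^2\le 2n/D .$$

Now take expectations in (2). Its left side is at most $n$, so repeated probes contribute at most $1$. Therefore

$$\tfrac13c_1\sqrt{nD}-3D-1\le\big(2n\,\mathbb E|B(\hat w)|\big)^{1/2}.$$

For small $c_0$ the left side is at least $c_1\sqrt{nD}/6$. Removing the conditioning gives $\mathbb E|B(\hat w)|\ge c_2D$, where $c_2=c_1^2/144$.

*Comparison with the 1-NN rule.* Predicting $-1$ on a set of probes of mass $a$ adds $\varepsilon a$ to the error. The 1-NN rule predicts $+1$ at all fresh probes unless $z_+$ is absent, which has probability at most $e^{-\sqrt D}$. Its error on anchors is at most $3D/n\le3\varepsilon\sqrt{c_0}/c_1$. Hence

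$$\operatorname{Reg}(g_{\hat w},\mathcal W_k^\downarrow)\ge\varepsilon\Big(\frac{c_2}2-e^{-\sqrt D}-\frac2{n^3}-\frac{3\sqrt{c_0}}{c_1}\Big)\ge c\sqrt{k/n}.\qquad\blacksquare$$

### Proof of Theorem 2.2

An *ordered sample* of length $u$ is the label sequence obtained by sorting $u$ i.i.d. pairs $(T,Y)$ by $T$, where $T$ is real and has no atoms.

**Lemma 4.1.** *Let $y$ be an ordered sample of length $u$. Let $w\in\mathbb R^u$ be monotone and either nonnegative or nonpositive, and let $\bar w$ be its average over the cells at resolution $s$. For every $\theta\in\mathbb R$,*

$$\Pr\big(\operatorname{sgn}(\theta+\langle w,y\rangle)\ne\operatorname{sgn}(\theta+\langle\bar w,y\rangle)\big)\le144\log^{3/2}(3u)/s .$$

*Proof.* We may replace $(w,y)$ by $(-w,-y)$. We may also reverse the order, since the cells are symmetric. So assume that $w$ is nonnegative and nonincreasing.

Let $y^\uparrow$ be $y$ rearranged within each cell with the positive labels first. Let $y^\downarrow$ have the negative labels first. Both $\langle w,y\rangle$ and $\langle\bar w,y\rangle$ lie between $\langle w,y^\downarrow\rangle$ and $\langle w,y^\uparrow\rangle$, the second because it is an average over rearrangements within cells. The probability in the lemma is thus at most

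$$\Pr(\theta+\langle w,y^\uparrow\rangle\ge0)-\Pr(\theta+\langle w,y^\downarrow\rangle\ge0). \tag{3}$$

We construct a sequence $\tilde y$, close to $y$ in law, whose least favorable rearrangement dominates the most favorable rearrangement of $y$.

*Step 1: cell sizes.* Put $\ell=\log(3u)$ and $\delta=48\ell/s$. We may assume $\delta\le1$, since otherwise the bound is trivial. Consider a cell $\{i+1,\dots,i+\Delta\}$ with $\Delta\ge2$, and put $h=\min(i,u-i-\Delta)$.

No multiple of $1/s$ lies in $[\sqrt{i+1},\sqrt{i+\Delta})$. Hence $\Delta/2\le\Delta-1\le2\sqrt{i+\Delta}/s$. As $s\ge48$, this forces $\Delta\le i$, and then $\Delta\le6\sqrt i/s$. By symmetry,

$$\Delta\le6\sqrt h/s,\qquad\text{and so}\qquad h\ge s^2/9\ge256\ell^2. \tag{4}$$

We may also assume $s\le3\sqrt u$, since otherwise all cells are singletons. Then $\delta\ge16/\sqrt u$.

*Step 2: the coupling.* Let $G_\pm(t)=\Pr(T\le t,Y=\pm1)$ and $\pi=\Pr(Y=1)$. Using generalized inverses, map

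$$v\mapsto\begin{cases}(G_+^{-1}(v),+1),&0<v<\pi,\\ (G_-^{-1}(1-v),-1),&\pi<v<1.\end{cases}$$

This sends the uniform law to the law of $(T,Y)$. The image of $v$ is positive with $T\le t$ exactly when $v\le G_+(t)$. It is negative with $T\le t$ exactly when $v\ge1-G_-(t)$. Generate $y$ through this map from independent uniform variables $U_1,\dots,U_u$.

With $\bar v=\min(v,1-v)$, define

$$\psi(v)=\min\big(\bar v,\ \delta\sqrt{\bar v/u}\big),\qquad F(v)=v+\psi(v).$$

Since $|\psi'|\le1$, $F$ is an absolutely continuous distribution function on $[0,1]$. Generate $\tilde y$ through the same map from $\tilde U_a=F^{-1}(U_a)$.

The chi-square divergence of $F$ from the uniform law is

$$\int_0^1(\psi')^2=\frac{2\delta^2}u+\frac{\delta^2}{2u}\log\frac u{2\delta^2}\le\frac{3\delta^2\ell}u .$$

It bounds the Kullback–Leibler divergence. By Pinsker's inequality, the laws of $y$ and $\tilde y$ are within total variation distance $2\delta\sqrt\ell$.

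*Step 3: a regularity event.* Let $\Omega$ be the event that

- all $u+1$ spacings of the $U_a$ in $[0,1]$ are shorter than $2\ell/u$; and
- for every $j\ge\ell$, the $j$th smallest $U_a$ is at least $j/(8u)$ and the $j$th largest is at most $1-j/(8u)$.

Since $\binom uj(j/(8u))^j\le e^{-j}$, a union bound gives

$$\Pr(\Omega^c)\le(u+1)e^{-2\ell}+4e^{-\ell}\le5/(3u)\le\delta .$$

Work on $\Omega$ and fix a cell as in Step 1. Suppose that each of $[0,v]$ and $[v,1]$ contains at least $h/2$ of the $U_a$. By (4), $u\bar v\ge h/16\ge1$, and so

$$u\psi(v)\ge\delta\sqrt h/4\ge\delta s\Delta/24=2\ell\Delta .$$

For every such $v$, the spacing bound shows that

$$(v,F(v))\text{ contains at least }\Delta\text{ of the }U_a. \tag{5}$$

*Step 4: domination.* Let $N_j^\pm$ and $\tilde N_j^\pm$ count the labels $\pm1$ among the first $j$ entries of $y$ and $\tilde y$. Let $t_j$ be the $j$th smallest value of $T$ in the original sample. Put $p_j=G_+(t_j)$ and $q_j=1-G_-(t_j)$, so that

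$$N_j^+=\#\{a:U_a\le p_j\},\qquad N_j^-=\#\{a:U_a\ge q_j\}.$$

Let $\alpha_j$ and $\beta_j$ count the $U_a$ in $(p_j,F(p_j))$ and $(q_j,F(q_j))$.

The new points with $T\le t_j$ form an initial segment of $\tilde y$. It has at least $N_j^++\alpha_j$ positive labels and at most $N_j^--\beta_j$ negative labels. Every other initial segment contains this one or is contained in it. Hence, for all $j$ and $j'$,

$$\tilde N_{j'}^+\ge N_j^++\alpha_j\quad\text{or}\quad\tilde N_{j'}^-\le N_j^--\beta_j. \tag{6}$$

Taking $j'=j$ gives $\tilde N_j^+\ge N_j^+$ for all $j$. For a cell with $\Delta\ge2$ there are two cases.

- If $N_i^+\ge i/2$, then (5) applies to $v=p_i$, so $\alpha_i\ge\Delta$. With $(j,j')=(i,i+\Delta)$, either alternative in (6) gives $\tilde N^-_{i+\Delta}\le N_i^-$.
- Otherwise $N^-_{i+\Delta}\ge i/2$. Then (5) applies to $v=q_{i+\Delta}$, so $\beta_{i+\Delta}\ge\Delta$. With $(j,j')=(i+\Delta,i)$, either alternative gives $\tilde N_i^+\ge N^+_{i+\Delta}$.

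In both cases, every $j$ in the cell satisfies

$$\max(\tilde N_i^+,\ j-\tilde N^-_{i+\Delta})\ \ge\ \min(N^+_{i+\Delta},\ j-N_i^-).$$

The two sides count the positive labels among the first $j$ entries of $\tilde y^\downarrow$ and $y^\uparrow$, respectively. At singleton cells the same comparison follows from $\tilde N_j^+\ge N_j^+$.

Thus, on $\Omega$, every partial sum of $\tilde y^\downarrow$ is at least the corresponding partial sum of $y^\uparrow$. By (1), $\langle w,\tilde y^\downarrow\rangle\ge\langle w,y^\uparrow\rangle$. It follows that (3) is at most

$$\Pr(\Omega^c)+2\delta\sqrt\ell\le3\delta\sqrt\ell=144\ell^{3/2}/s.\qquad\square$$

To prove the theorem, fix $x$. Breaking distance ties by independent uniform marks gives the ordered labels the same law as breaking them by index. Let $T$ be the probability integral transform of the distance to $x$, randomized at atoms by the mark. It is uniform and induces this order. So $(Y_{(j)}(x))_{j\le n}$ is an ordered sample.

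Pass from $w$ to $w^{(t)}$ one piece at a time. At each step, condition on the sorted pairs $(T,Y)$ at all ranks outside the current piece. Their contribution to the vote is a constant $\theta$. The labels inside the piece form an ordered sample, from the law of $(T,Y)$ conditioned on $T$ lying in the remaining gap. Apply Lemma 4.1 and sum over the at most $r$ pieces. $\blacksquare$

### Proof of Theorem 2.3

We use a standard offset symmetrization bound, as in [11], and include its proof. Let $P$ and $P_m$ denote the true and empirical expectations for an i.i.d. sample $Z_1,\dots,Z_m$.

**Lemma 4.2.** *Let $\Xi$ be a finite class of $\{-1,0,1\}$-valued functions with at most $\mathcal N$ distinct restrictions to any $m$ points. For $0<\lambda\le1$,*

$$\mathbb E\max_{\xi\in\Xi}\big[(P-P_m)\xi-\lambda P_m|\xi|\big]\le\frac{5\log\mathcal N}{\lambda m}.$$

*Proof.* With $\zeta=\xi+\frac\lambda2|\xi|$, the bracket equals $(P-P_m)\zeta-\frac\lambda2(P+P_m)|\xi|$. Introducing an independent second sample and random signs $\sigma_i$ bounds the expectation by $\frac2m\mathbb E\max_\xi M_\xi$, where

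$$M_\xi=\sum_{i=1}^m\Big(\sigma_i\zeta(Z_i)-\frac\lambda2|\xi(Z_i)|\Big).$$

Since $\zeta^2\le\frac94|\xi|$, we have $\mathbb E_\sigma e^{(4\lambda/9)M_\xi}\le1$. Hence $\mathbb E_\sigma\max_\xi M_\xi\le9\log\mathcal N/(4\lambda)$. $\square$

Put $\Lambda=\log(3km)$. We may assume $m\sqrt{r/k}\ge1$, since otherwise the theorem is trivial. Condition on the training sample. Let $f_t^w$ be the zero-one loss of $g_{w^{(t)}}$, and define

$$\xi_0^w=f_0^w,\qquad \xi_t^w=f_t^w-f_{t-1}^w\quad(t\ge1).$$

Then $P_m|\xi_t^w|=\hat d_t(w)$ for $t\ge1$. These classes are finite, because each classifier is a Boolean function of $k$ labels.

There are at most $k^r$ splits into pieces. For a split with piece lengths $u_a$, the vectors $w^{(t)}$ lie in a linear space of dimension at most

$$3\cdot2^t\sum_a\sqrt{u_a}\le3\cdot2^t\sqrt{rk}.$$

The signs of a $d$-dimensional linear space of functions have VC dimension at most $d$, and so at most $(m+1)^d$ restrictions to $m$ points [5, Ch. 13]. The logarithm of the number of restrictions is therefore at most $4\cdot2^t\sqrt{rk}\,\Lambda$ for $\{f_t^w\}$, and at most $6\cdot2^t\sqrt{rk}\,\Lambda$ for $\{\xi_t^w\}$.

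Telescoping gives

$$L(g_{w^{(J)}})-\Phi(w)=2^{-J}P_m\xi_0^w+\sum_{t=0}^J\big[(P-P_m)\xi_t^w-2^{t-J}P_m|\xi_t^w|\big].$$

Apply Lemma 4.2 to the $t$th term with $\lambda=2^{t-J}$. This yields

$$\mathbb E\sup_{w\in\mathcal W}\big[L(g_{w^{(J)}})-\Phi(w)\big]\le2^{-J}+30(J+1)\frac{2^J\sqrt{rk}\,\Lambda}m. \tag{7}$$

Now fix a deterministic $w\in\mathcal W$ and put $\gamma=144r\Lambda^{3/2}$. Averaging over both samples, Theorem 2.2 gives

$$R(w^{(J)})\le R(w)+\gamma2^{-J},\qquad \mathbb E\hat d_t(w)\le3\gamma2^{-t}.$$

Consequently

$$\mathbb E\Phi(\hat w)\le\mathbb E\Phi(w)\le R(w)+(3J+1)\gamma2^{-J}. \tag{8}$$

Add (7) and (8), and take the infimum over $w$. The theorem follows because $J\le C\Lambda$ and

$$\sqrt m\,(r/k)^{1/4}\le2^J\le2\sqrt m\,(r/k)^{1/4}.\qquad\blacksquare$$

### Proof of Theorem 2.4

We use Assouad's method [12], encoding about $\sqrt k$ unknown signs in one monotone weight vector. Choose a large constant $A$, and then $k_0$ large. Put

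$$D=\lfloor\sqrt k/A\rfloor,\qquad b=\frac k{16D}\ge\frac{A\sqrt k}{16},\qquad\varepsilon=\frac1{100}\sqrt{\frac D{n+m}}.$$

*The distributions.* There are three anchors $z_0,z_1,z_2$ with label $-1$, each of mass $1/n$. There are anchors $v_1,\dots,v_{2D+2}$ with label $+1$, each of mass $b/n$. The probes carry the remaining mass $\mu\ge1/4$.

Type $i$ sees the anchors in the order $z_0,v_1,\dots,v_{2D+2}$, with $z_1$ inserted just after $v_i$ and $z_2$ inserted just after $v_{2D+1-i}$. Draw $\tau$ uniformly from $\{-1,1\}^D$, and let $\mathbb E[Y\mid X]=\varepsilon\tau_i$ on type $i$. The law of $X$ does not depend on $\tau$. The probes contribute

$$\frac\mu2\Big(1-\varepsilon\operatorname*{ave}_x\tau_{i(x)}g(x)\Big) \tag{9}$$

to the error of any classifier $g$. Here the average is over all probes, and $i(x)$ is the type of $x$.

*No algorithm recovers the signs.* Flipping $\tau_i$ changes the law of the data by a Kullback–Leibler divergence of at most $3(n+m)\varepsilon^2/D$. By Pinsker's inequality, every algorithm and every probe $x$ of type $i$ satisfy

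$$\mathbb E[\tau_i\hat g(x)]\le\sqrt{3(n+m)\varepsilon^2/(2D)}\le1/60. \tag{10}$$

*Weights that encode the signs.* For $0\le t\le2D$, let $I_t$ be the set of ranks $j\ge2$ in $((t-\frac12)b,(t+\frac12)b]$. Define $w=w^\tau$ by

$$w_j=1-\frac t{2D+1}\quad(j\in I_t,\ 0\le t\le D),\qquad w_j=\frac{i-\tau_i/2}{2D+1}\quad(j\in I_{2D+1-i},\ 1\le i\le D).$$

Set $w_j=0$ for $j>K:=(2D+\frac12)b$, and set $w_1=\sum_{j\ge2}w_j-2$. For large $k$ we have $w_1\ge1$ and $K\le k$, so $w\in\mathcal W_k^\downarrow$. The vote equals

$$2-2\sum_{j\ge2:\,Y_{(j)}=-1}w_j\quad\text{if }Y_{(1)}=-1,\qquad\quad 2\sum_{j\ge2:\,Y_{(j)}=1}w_j-2\quad\text{if }Y_{(1)}=1. \tag{11}$$

If $v_t$ occurs at least twice in the training sample, (11) shows that it is classified correctly. This fails with probability at most $C(1+b)e^{-b}\le1/k$. So the anchors contribute at most $4/n$ to $R(w^\tau)$.

Fix a probe $x$ of type $i$. Let $\Omega$ be the event that $x$ is fresh, at least $K$ training points lie at the $v_t$, and fewer than $b/4$ lie at $z_0,z_1,z_2$. Let $\Omega'$ be the event that each of $z_0,z_1,z_2$ occurs exactly once, and that the ranks of $z_1$ and $z_2$ from $x$ lie in $I_i$ and $I_{2D+1-i}$. Both events depend only on the locations of the training points.

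The number of training points at $v_1,\dots,v_t$ has mean $tb$ and variance at most $k$. By Chebyshev's inequality, it is within $b/4$ of its mean except with probability $C/A^2$. The probability that each of $z_0,z_1,z_2$ occurs exactly once tends to $e^{-3}>1/25$. For large $A$ and $k_0$, it follows that

$$\Pr(\Omega\cap\Omega')-\Pr(\Omega^c)\ge1/30 .$$

On $\Omega$, all labels with nonzero weight are determined by the locations. If the first is positive, then so is some label in $I_0$, and the prediction is $+1$ for every $\tau$. If the first is negative, the vote (11) is nondecreasing in $\tau_i$. In both cases $\tau_ig_{w^\tau}(x)$ has nonnegative mean over $\tau$.

On $\Omega\cap\Omega'$ the vote is

$$2-2\Big(1-\frac i{2D+1}+\frac{i-\tau_i/2}{2D+1}\Big)=\frac{\tau_i}{2D+1},$$

so the prediction is $\tau_i$. Hence

$$\mathbb E[\tau_ig_{w^\tau}(x)]\ge1/30. \tag{12}$$

By (9), (10) and (12), the regret averaged over $\tau$ is at least $\mu\varepsilon/120-4/n$. Since $m\le n^2$, we have $\varepsilon\ge\sqrt D/(150n)$. For large $k_0$ the average regret is therefore at least $\mu\varepsilon/240$. This proves the first claim.

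*The planar case.* Let $k=n$, and keep $D$, $b$, $\varepsilon$ and the label distributions. Remove $z_0$. Replace type $i$ by the single point $(0,i)$ with mass $1/(4D)$, so that $\mu=1/4$. For a large $M$, place

$$v_t=(\sqrt{M^2+2t},\,0),\qquad z_1=(M,-1),\qquad z_2=(\sqrt{M^2+4D+2},\,1).$$

Give the remaining mass, about $5/8$, to a point $v_*=(M+10,0)$ with label $+1$.

The squared distances from $(0,i)$ to $v_t$, $z_1$ and $z_2$ exceed $M^2+i^2$ by $2t$, $2i+1$ and $2(2D+1-i)+1$, respectively. So type $i$ sees all probes first, then the anchors in the same order as before, and then $v_*$.

For $1\le t\le2D$, let $I_t$ now be the set of ranks in $n/4+((t-\frac12)b,(t+\frac12)b]$, with the same weights as before. Give the rank $j_0=\lfloor n/4+b/2\rfloor$ the negative weight that makes $\sum_jw_j=2$. Set all other weights to zero. Splitting after $j_0$ shows that $w\in\mathcal W_{n,2}$. The vote is

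$$2-2\sum_{j:\,Y_{(j)}=-1}w_j .$$

All ranks with nonzero weight lie in $[n/4,2n/5]$. From any $v_t$, and from $v_*$, these ranks are occupied by copies of $v_*$ except with probability $e^{-cn}$. The vote is then $2$. So the points other than probes again contribute at most $4/n$ to $R(w^\tau)$.

For a probe of type $i$, let $\Omega$ be the event that rank $j_0$ is occupied by a copy of $v_1$. Define $\Omega'$ as before, without $z_0$. The relevant counts have variance at most $n$, so Chebyshev's inequality again gives $\Pr(\Omega\cap\Omega')-\Pr(\Omega^c)\ge1/30$.

On $\Omega$, the weighted labels are determined by the locations and the vote is nondecreasing in $\tau_i$. On $\Omega\cap\Omega'$ it equals $\tau_i/(2D+1)$. Thus (12) holds, and (9) and (10) give the same lower bound. $\blacksquare$
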